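# Robust counterparts can need nearly maximal barrier parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust counterpart of an inequality that is convex in the decision and concave in the uncertain parameters is a convex constraint. The standard iteration bound of an interior point method for it depends on the parameter of a self-concordant barrier. We show that this parameter is not controlled by the barrier parameters of the three ingredients: the uncertainty set, the constraint function for a fixed scenario, and the constraint function for a fixed decision. For $0<\varepsilon\le 1/2$ we construct an inequality with $n$ uncertain parameters and $n+1$ decision variables whose ingredients all have barriers with parameter at most $1+\varepsilon$. Its robust counterpart needs parameter at least $c\,\varepsilon^4 n/\ln^{16}n$, where $c>0$ is an absolute constant. Since $n+1$ always suffices, for fixed $\varepsilon$ this is the largest possible value up to a polylogarithmic factor. The bound allows any number of auxiliary variables and an additive error of $c\,\varepsilon/\ln^4 n$. The construction is based on tree codes.

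**Keywords:** robust counterpart, self-concordant barrier, barrier parameter, Fenchel duality, tree codes

**JEL codes:** C61

## 1 Introduction

A robust constraint requires an inequality to hold for every parameter value in an uncertainty set $U$. We study the Robust Counterpart

$$(RC)\qquad f(a,x)\le t\quad \forall a\in U,$$

where $(x,t)$ is the decision, $U$ is convex and compact, and $f$ is concave in $a$ and convex in $x$. Ben-Tal, den Hertog and Vial [1] use Fenchel duality to write $(RC)$ as a finite system. One constraint of this system contains the support function of $U$, and another contains the partial concave conjugate $f_*$. In Section 5 of [1] they discuss self-concordant barriers for both constraints, one family of examples at a time. A barrier with parameter $\nu$ gives a path-following method that halves the optimality gap bound in $O(\sqrt\nu)$ Newton steps [15].

One would like to replace these examples by a general rule. Suppose that $U$, every function $f(a,\cdot)$, and every function $-f(\cdot,x)$ have barriers with small parameters. Does $(RC)$ have one as well? Dimension-free rules of this kind are known for intersections, affine preimages, conic hulls and dual cones [15].

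In this paper we show that no such rule exists for robust counterparts. In our example $U$ is the Euclidean unit ball in $\mathbb R^n$, and the epigraphs of all the functions above have barriers with parameter $1+\varepsilon$. The value $1$ is the smallest that a barrier parameter can take. Nevertheless, for fixed $\varepsilon$, every reformulation of $(RC)$ needs parameter $n^{1-o(1)}$. Thus good barriers for all the ingredients give almost no improvement over the bound $n+1$, which holds for arbitrary convex constraints [11].

The example is a quadratic saddle function plus a small perturbation. The perturbation measures how far $a$ and $x$ follow a common branch of an exponentially large tree. If either argument is fixed, only polynomially many nodes matter, and the perturbation has smooth approximations at every scale. These approximations yield the small barriers. In the robust counterpart the worst-case scenario moves along with $x$, so all branches matter. The worst-case value then distinguishes two probability distributions that no constraint with a small barrier can distinguish.

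We next describe the closest earlier work. Positive results for saddle functions assume joint structure in both arguments, such as joint self-concordance [13] or a joint conic representation [9]. Lower bounds on barrier parameters are known for sets with a simple vertex [15, Proposition 2.3.6] and for various cones [5, 7, 8]. Bubeck, Cohen, Lee and Li [3] use a random walk to prove a nearly linear bound for symmetric barriers on $\ell_p$ balls, $p>2$, and weaker polynomial bounds for arbitrary barriers. We know of no earlier lower bound for a convex-concave robust constraint whose three ingredients all have bounded barrier parameters.

Several ideas are borrowed. Nemirovski and Semenov [14] showed that dimension-free smooth approximation can fail. We detect such a failure by Lindeberg's replacement method (see [4]), which Koehler and Sohn [10] have combined with self-concordant barriers for a different purpose. Tree codes are due to Schulman [16], and decoding by suffixes is standard in that field (see [2]). Our barriers use an implicitly defined distance in the manner of Lieberman [12]. The smooth maximum that we use is a shortfall functional of the type studied in [6].

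Section 2 states the main theorem. Section 3 constructs the perturbation. Section 4 derives the barriers for fixed $a$ and for fixed $x$, and Section 5 proves the lower bound. The appendices contain auxiliary facts on barriers, tree codes and smooth maxima.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $B$ is the closed unit ball in $\mathbb R^n$. For a function $g$ of class $C^i$ we put

$$|g|_0=\sup_z|g(z)|,\qquad |g|_i=\sup_z\max_{\|h\|=1}|D^ig(z)[h,\dots,h]|.$$

The partial concave conjugate is $f_*(v,x)=\inf_a\{a^Tv-f(a,x)\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute as well.

## 2 The barrier parameter of a Robust Counterpart

We write $(RC)$ as $F(x)\le t$, where

$$F(x)=\max_{a\in U}f(a,x).$$

**Definition 1** *Let $K$ be a closed convex set with nonempty interior, and let $\nu\ge1$. A $\nu$-barrier for $K$ is a convex function $\Phi\in C^3(\operatorname{int}K)$ that tends to infinity at the boundary of $K$ and satisfies, at every point and for every $h$,*

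$$|D^3\Phi[h,h,h]|\le2\,(D^2\Phi[h,h])^{3/2},\qquad (D\Phi[h])^2\le\nu\,D^2\Phi[h,h].$$

The following definition allows auxiliary variables and approximation.

**Definition 2** *A $\nu$-reformulation of $(RC)$ with error $\eta$ consists of a set $K\subset\mathbb R^q$ with a $\nu$-barrier and affine maps $P:\mathbb R^q\to\mathbb R^n$ and $p:\mathbb R^q\to\mathbb R$ such that*

$$G(x)=\inf\{p(w)\mid w\in K,\ P(w)=x\}$$

*satisfies $|G(x)-F(x)|\le\eta$ for all $x\in B$. The dimension $q$ is arbitrary.*

A $\nu$-barrier for the robust feasible set itself gives a $\nu$-reformulation with error $0$. Linear equality constraints in a strictly feasible system are handled by restricting the barrier to their solution space.

**Theorem 3** *There is an absolute constant $c>0$ such that for every $n\ge2$ and $\varepsilon\in(0,1/2]$ there is a function $f\in C^3(\mathbb R^n\times\mathbb R^n)$ with the following properties.*

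*(i) All eigenvalues of $\nabla^2_{xx}f$ and $-\nabla^2_{aa}f$ lie in $[1-\varepsilon,1+\varepsilon]$.*

*(ii) For all $a$ and $x$, the epigraphs of $f(a,\cdot)$ and $-f(\cdot,x)$ have $(1+\varepsilon)$-barriers. So do the epigraphs of $\int f(a,\cdot)\,d\mu(a)$ and $-\int f(\cdot,x)\,d\mu(x)$, for every compactly supported probability measure $\mu$.*

*(iii) Let $U=B$, or let $U$ be any compact convex set containing $B$. Then every $\nu$-reformulation of $(RC)$ with error at most $c\,\varepsilon/\ln^4n$ satisfies*

$$\nu\ \ge\ \frac{c\,\varepsilon^4\,n}{\ln^{16}n}.$$

Parts (i) and (ii) are proved in Section 4, and part (iii) in Section 5. For the Fenchel counterpart of [1], the theorem places the difficulty in the conjugate constraint.

**Corollary 4** *Let $f$ be as in Theorem 3 with $\varepsilon=1/2$, and let*

$$E=\{(v,x,t)\mid -f_*(v,x)\le t\}.$$

*For every fixed $x$, the corresponding section of $E$ has a $C$-barrier. Every $\nu$-barrier for $E$ has $\nu\ge c\,n/\ln^{16}n$.*

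**Proof:** Fix $x$ and let $\mathcal K$ be the closed cone generated by the points $(a,s,1)$ with $s\ge-f(a,x)$. By (i) this cone is pointed. We have $-f_*(v,x)\le t$ if and only if $(v,1,t)$ lies in the dual cone $\mathcal K^*$. Interior points of $\mathcal K^*$ have a positive middle coordinate, so this affine section meets the interior. The first claim follows from (ii) and Lemmas A.1 and A.3.

For $U=B$, Fenchel duality gives $F(x)=\min_v\{\|v\|-f_*(v,x)\}$ (see [1, Theorem 2]). Take

$$K=\{(v,x,t_1,t_2)\mid \|v\|\le t_1,\ (v,x,t_2)\in E\},$$

with $P=x$ and $p=t_1+t_2$. By Lemma A.1, a $\nu$-barrier for $E$ makes this a $(\nu+2)$-reformulation with error $0$. Now use (iii) and $\nu+2\le3\nu$. □

We make four remarks on Theorem 3.

1. All three ingredients must be restricted for the question to be of interest. The function $g(x)=\|x\|_\infty$ needs parameter at least $n$, since its epigraph has a cube as a section. It arises as $F$ from $f=a^Tx$ and the $\ell_1$ ball. With $U=B$ it also arises from $f=g(x)$, and from $f=a^Tx-g^*(a)$, where $g^*$ is the convex conjugate. In each case one ingredient already needs a large parameter.

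2. The robust feasible set has an $(n+1)$-barrier by Lemma A.4. Hence the exponent of $n$ in (iii) is optimal. In particular, no upper bound of the form $\Gamma n^\alpha$ with $\alpha<1$ can hold if $\Gamma$ depends only on bounds for the barrier parameters of the ingredients.

3. By (ii), replacing the worst case by the expected value under any distribution on $U$ gives a constraint with a $(1+\varepsilon)$-barrier.

4. The theorem concerns the barrier parameter and is not a lower bound on the running time of arbitrary algorithms. We do not claim that $f$ can be evaluated in polynomial time. We do not know whether the logarithms can be removed, or whether a bounded number of uncertain parameters can cause an unbounded increase.

## 3 Constructing the constraint function

Throughout we use

$$J=\lfloor\log_2n\rfloor,\qquad N=2^J,\qquad\theta=\tfrac19 .$$

### 3.1 A labelled tree

A *node* is a binary string of length at most $N$. We write $|v|$ for its length and $\emptyset$ for the root. The notation $u\preceq v$ means that $u$ is a prefix of $v$, and $u\prec v$ that it is a proper prefix. The prefix of $v$ of length $i$ is $v[i]$.

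Take the map $h$ of Lemma B.1, and identify its $64$ possible values with the integers $1,\dots,64$. This assigns an integer $s(u)$ to each node $u$. For $|u|<N$ we label the two children of $u$ by

$$\ell(u1)=s(u),\qquad \ell(u0)=-65^2/s(u).$$

**Lemma 5** *Every label has absolute value at most $65^2$ and distance at least $1$ from $\pm65$. If $v\ne v'$ have the same length and their longest common prefix has length $|v|-d$, then*

$$\sum_{i=|v|-d+1}^{|v|}\big(\ell(v[i])-\ell(v'[i])\big)^2\ge d/2. \tag{1}$$

**Proof:** The $130$ numbers $s$ and $-65^2/s$, $s=1,\dots,65$, are at mutual distance at least $1$. The value $s=65$ gives $\pm65$ and is not used for labels. This proves the first claim.

The first pair of labels in (1) belongs to siblings, so these labels differ. A later pair differs whenever the parents have different values of $s$. By Lemma B.1 this happens at least $(d-1)/2$ times. □

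We say that a node $w$ with $|w|<N$ *fits* a vector $z\in\mathbb R^n$ if

$$\sum_{u\prec v\preceq w}\big(z_{|v|}-\ell(v)\big)^2\le\theta\,(|w|-|u|)\qquad\forall u\prec w .$$

The root fits every vector. Let $T(z)$ be the set of all prefixes of nodes that fit $z$.

**Lemma 6** *For every $z$, the set $T(z)$ contains at most $N$ nodes of each length.*

**Proof:** Suppose that two different nodes of equal length fit $z$. Take for $u$ their longest common prefix. Then the sum in (1) is at most $2\theta d+2\theta d<d/2$, a contradiction. So at most $N$ nodes fit $z$, and each has at most one prefix of any given length. □

### 3.2 A smooth maximum over the tree

For $u\preceq w$ define the concave quadratic function

$$S_{uw}(a,x)=\sum_{u\prec v\preceq w}\Big[\theta-\big(a_{|v|}-\ell(v)\big)^2-\big(x_{|v|}-\ell(v)\big)^2\Big].$$

It is additive along a branch: $S_{uw}=S_{uv}+S_{vw}$ for $u\preceq v\preceq w$.

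We need a smooth substitute for $\max_wS_{\emptyset w}$. We build it one dyadic scale at a time, using the smooth maximum $M_\tau$ of Appendix B.2 with exponent $L=J+4$. An entry $y_e$ of $M_\tau(y)$ is called *active* if $y_e>M_\tau(y)-\tau$. The other entries have no influence on the value.

The smoothing width and the toll at level $j$ are

$$\tau_j=\frac{\theta\,2^j}{4J},\qquad \pi_j=(j+2)\,\tau_j .$$

The tolls will prevent the smoothing from bringing too many nodes into play.

Let $T$ be a nonempty set of nodes that is closed under taking prefixes, and let $0\le k\le J$. A *state* is a pair $(j,u)$ with $k\le j\le J$, $u\in T$, $|u|<N$, and $|u|$ divisible by $2^j$. We attach a function $V_{j,u}(a,x)$ to every state by setting $V_{k,u}=0$ and

$$V_{j+1,u}=M_{\tau_j}\Big(V_{j,u},\ \big(S_{uv}-\pi_j+V_{j,v}\big)_{v\in T,\ u\prec v,\ |v|=|u|+2^j}\Big). \tag{2}$$

We say that the first entry belongs to $u$ and that the others belong to the nodes $v$. Denote the final function $V_{J,\emptyset}$ by $W_k^T$. Note that $W_J^T=0$. Our perturbation is

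$$\psi=W_0^T\quad\text{with $T$ the set of all nodes.}$$

All these functions are of class $C^3$ by Lemma B.2.

**Lemma 7** *For all $T$ and $k$ we have $0\le V_{j,u}\le2^j$. If $T$ is the set of all nodes and $k=0$, then also*

$$V_{j,u}\ge S_{uw}-j\tau_j\qquad\text{whenever } u\preceq w,\ |w|<|u|+2^j. \tag{3}$$

**Proof:** Both claims hold at the initial level. Since $S_{uv}\le\theta2^j$ in (2), Lemma B.2 and induction give

$$0\le V_{j,u}\le V_{j+1,u}\le\theta2^j+2^j+\tau_j\le2^{j+1}.$$

For (3) at level $j+1$, use the first entry of (2) if $|w|<|u|+2^j$. Otherwise use the entry that belongs to the prefix of $w$ of length $|u|+2^j$, and observe that $\pi_j+j\tau_j=(j+1)\tau_{j+1}$. □

The next lemma is the central property of the construction. Either argument alone determines a small tree on which $\psi$ can be computed exactly, whatever the other argument is.

**Lemma 8** *For all $a,x\in\mathbb R^n$,*

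$$\psi(a,x)=W_0^{T(a)}(a,x)=W_0^{T(x)}(a,x).$$

**Proof:** Fix $(a,x)$, and let $V_{j,u}$ denote the values for the full tree with $k=0$. A *chain* is a sequence $u_J=\emptyset,u_{J-1},\dots,u_0$ in which each $u_j$ is the node of an active entry in the formula for $V_{j+1,u_{j+1}}$.

Consider a chain and put $w=u_0$. We show that $w$ fits both $a$ and $x$. Activity means that

$$V_{i+1,u_{i+1}}<S_{u_{i+1}u_i}+V_{i,u_i}+\tau_i-\pi_i\,\mathbf 1\{u_i\ne u_{i+1}\}. \tag{4}$$

Let $u\prec w$, and choose $j$ with $u_{j+1}\preceq u\prec u_j$. Then $u_j\ne u_{j+1}$. Summing (4) over $i\le j$ and using $\sum_{i\le j}\tau_i<2\tau_j$ gives

$$V_{j+1,u_{j+1}}<S_{u_{j+1}w}+2\tau_j-\pi_j=S_{u_{j+1}w}-j\tau_j .$$

On the other hand, $|u|<|u_{j+1}|+2^j$, so (3) gives

$$V_{j+1,u_{j+1}}\ge V_{j,u_{j+1}}\ge S_{u_{j+1}u}-j\tau_j .$$

Hence $S_{uw}>0$. As $u\prec w$ was arbitrary, $w$ fits $a$ and $x$. Thus every node of every chain lies in $T(a)\cap T(x)$.

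Now let $T$ be $T(a)$ or $T(x)$, and write $V^T_{j,u}$ for the values computed on $T$. By Lemma B.2 and induction, $V^T_{j,u}\le V_{j,u}$ for all states of $T$.

We claim that equality holds for the states $(j,u_j)$ that occur on chains. This is clear for $j=0$. Suppose that $(j+1,u)$ occurs on a chain. Every smooth maximum has an active entry, so each active entry of $V_{j+1,u}$ can be continued to a chain. Its node therefore lies in $T$, and by induction its value is unchanged. Passing to $T$ thus only lowers or deletes inactive entries, which leaves the smooth maximum unchanged. The claim for $j=J$ is the lemma. □

### 3.3 Derivatives on a small tree

On a small tree, starting the recursion at level $k$ gives a smooth approximation with error of order $2^k$.

**Lemma 9** *Suppose that $T$ contains at most $N$ nodes of each length. Then for $0\le k<J$,*

$$|W_k^T-W_{k+1}^T|_0\le2^{k+1},\qquad|W_k^T|_1\le C\sqrt N,$$

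$$|W_k^T|_2\le CJ^3,\qquad|W_k^T|_3\le CJ^5\,2^{-k/2}.$$

**Proof:** From level $k+1$ onwards, $W_k^T$ and $W_{k+1}^T$ obey the same recursion. Their values at that level differ by at most $2^{k+1}$, by Lemma 7. The first estimate follows because $M_\tau$ is $1$-Lipschitz for the maximum norm.

Fix $k$ and let $A_i(j)=\max_u|V_{j,u}|_i$, so that $A_i(k)=0$. Suppose that the entry of (2) belonging to $v$ is active at some point. At that point

$$S_{uv}-\pi_j+V_{j,v}>V_{j+1,u}-\tau_j\ge-\tau_j,$$

and hence $S_{uv}>-2^j$. So the squares in $S_{uv}$ sum to at most $2^{j+1}$. They involve distinct coordinates of $(a,x)$, and therefore $\|\nabla S_{uv}\|\le3\cdot2^{j/2}$ at that point. Moreover, $|S_{uv}|_2=2$ and $|S_{uv}|_3=0$.

Formula (2) has at most $N+1\le2^L$ entries, and $L/\tau_j\le CJ^22^{-j}$. We apply Lemma B.3 along lines of unit speed. Its first estimate gives

$$A_1(j+1)\le A_1(j)+3\cdot2^{j/2},$$

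so $A_1(j)\le C2^{j/2}$. Its second estimate gives

$$A_2(j+1)\le A_2(j)+2+CJ^22^{-j}\,2^j,$$

so $A_2(j)\le CJ^3$. Its third estimate gives

$$A_3(j+1)\le A_3(j)+CJ^22^{-j}\,2^{j/2}J^3+CJ^42^{-2j}\,2^{3j/2}\le A_3(j)+CJ^52^{-j/2}.$$

Summing over $j\ge k$ completes the proof. □

## 4 Computing barriers for fixed scenarios and fixed decisions

We first show that smooth approximations at all scales yield a barrier with parameter close to $1$.

**Lemma 10** *There are absolute constants $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, $r_0>0$ and $r_k=2^kr_0$. Let $g_0,\dots,g_J\in C^3(\mathbb R^n)$ satisfy $g_J=0$ and*

$$|g_k-g_{k+1}|_0\le\delta r_k,\qquad|g_k|_2\le\delta,\qquad|g_k|_3\le\delta r_k^{-1/2}\qquad(0\le k<J). \tag{5}$$

*Then the epigraph of $\frac12\|z\|^2+g_0(z)$ has a $(1+C\delta)$-barrier.*

**Proof:** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,5/4]$ and $0$ on $[7/4,\infty)$. Define a $C^3$ function $H$ by

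$$H(\cdot,\omega)=\begin{cases}g_0&\omega\le r_0,\\ g_{k+1}+\chi(\omega/r_k)\,(g_k-g_{k+1})&r_k\le\omega\le r_{k+1},\\0&\omega\ge r_J.\end{cases}$$

Taylor's formula with step length $r_k^{1/2}$ gives $|g_k-g_{k+1}|_1\le3\delta r_k^{1/2}$. Together with (5), this shows that for $\omega>0$

$$\big|\partial_\omega^{\,l}H(\cdot,\omega)\big|_i\le C\delta\,\omega^{1-l-i/2}\qquad\text{if } 1\le i+l\le3,\ (i,l)\ne(1,0). \tag{6}$$

In particular $|\partial_\omega H|\le1/2$ if $\delta_0$ is small. Hence the equation

$$t=\tfrac12\|z\|^2+H(z,\omega)+\omega \tag{7}$$

defines a $C^3$ function $\omega(z,t)$ on $\mathbb R^{n+1}$. It is positive exactly on the interior of the epigraph and vanishes on the boundary. Put $\Phi=-\ln\omega$.

Consider a line through an interior point, and let $h$ be the $z$-part of its direction. Primes denote derivatives along the line at that point. Put

$$\alpha=\omega'/\omega,\qquad\beta=\|h\|/\sqrt\omega,\qquad\sigma=\sqrt{\alpha^2+\beta^2},\qquad\xi=(h,\omega').$$

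Differentiating (7) two and three times gives

$$\begin{aligned}0&=\|h\|^2+(1+\partial_\omega H)\,\omega''+D^2H[\xi,\xi],\\0&=(1+\partial_\omega H)\,\omega'''+3\,\omega''\,D(\partial_\omega H)[\xi]+D^3H[\xi,\xi,\xi].\end{aligned}$$

By (6), $\partial_\omega H=O(\delta)$ and

$$D^2H[\xi,\xi]=O(\delta\omega\sigma^2),\quad D(\partial_\omega H)[\xi]=O(\delta\sigma),\quad D^3H[\xi,\xi,\xi]=O(\delta\omega\sigma^3).$$

Therefore $\omega''/\omega=-\beta^2+O(\delta\sigma^2)$ and $\omega'''/\omega=O(\delta\sigma^3)$. It follows that

$$\Phi'=-\alpha,\qquad\Phi''=(1+O(\delta))\,\sigma^2,\qquad\Phi'''=-2\alpha^3-3\alpha\beta^2+O(\delta\sigma^3).$$

Finally,

$$4\sigma^6-(2\alpha^3+3\alpha\beta^2)^2=3\alpha^2\beta^4+4\beta^6\ge0 .$$

So $\Phi$ is convex, $(\Phi')^2\le(1+C\delta)\Phi''$, and $|\Phi'''|\le2(1+C\delta)(\Phi'')^{3/2}$. Hence $(1+C\delta)^2\Phi$ is a $(1+C\delta)^3$-barrier. □

We can now define the constraint function. Let $c_1>0$ be a sufficiently small absolute constant, and put

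$$\rho=65^2\sqrt N,\qquad\hat\psi(a,x)=\rho^{-2}\psi(\rho a,\rho x),\qquad\lambda=c_1\varepsilon J^{-4},$$

$$f(a,x)=\tfrac12\|x\|^2+a^Tx-\tfrac12\|a\|^2+\lambda\hat\psi(a,x). \tag{8}$$

**Proof of Theorem 3 (i) and (ii):** Fix $a$, and set

$$T=T(\rho a),\qquad g_k(x)=\lambda\rho^{-2}W_k^T(\rho a,\rho x),\qquad r_k=2^kJ^{-4}\rho^{-2}.$$

By Lemma 8, $f(a,\cdot)$ equals $\frac12\|\cdot\|^2+g_0$ plus an affine function. By Lemmas 6 and 9,

$$|g_k-g_{k+1}|_0\le2\lambda J^4r_k,\qquad|g_k|_2\le C\lambda J^3,\qquad|g_k|_3\le C\lambda J^3r_k^{-1/2}.$$

Thus (5) holds with $\delta=Cc_1\varepsilon$. If $c_1$ is small enough, then $|g_0|_2\le\varepsilon$, and Lemma 10 provides a $(1+\varepsilon)$-barrier. The affine term only changes the epigraph by an invertible affine map. The argument for $-f(\cdot,x)$ is the same, with $T=T(\rho x)$ and the sign of $g_k$ reversed.

For the averaged functions, note that $T(\rho a)$ takes finitely many values, each on a Borel set of vectors $a$. The functions $g_k$ and their first three derivatives are bounded uniformly in $a$, and $r_k$ does not depend on $a$. So the averages of the $g_k$ with respect to $\mu$ are of class $C^3$ and satisfy (5), and Lemma 10 applies again. Averages over $x$ are treated in the same way. □

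## 5 Complexity of the Robust Counterpart

A set with a small barrier cannot distinguish well between random vectors whose first two conditional moments agree. The next lemma makes this precise.

**Lemma 11** *Let $K\subset\mathbb R^q$ have a $\nu$-barrier $\Phi$, let $P$ and $p$ be affine, and suppose that*

$$e(z)=\inf_{w\in K}\big\{p(w)+\tfrac12\|P(w)-z\|^2\big\}$$

*is finite on $\mathbb R^n$. Let $X$ and $Y$ be independent random vectors that take finitely many values, all in $[-b,b]^n$. Suppose that $Y$ has independent coordinates and that*

$$\mathbb E[X_i^k\mid X_1,\dots,X_{i-1}]=\mathbb E\,Y_i^k\qquad(k=1,2,\ i=1,\dots,n).$$

*Then*

$$|\mathbb E\,e(X)-\mathbb E\,e(Y)|\le b^2\nu^{1/4}n^{3/4}.$$

**Proof:** For $\sigma,\mu>0$ put

$$Q(w,z)=p(w)+\tfrac\sigma2\|w\|^2+\tfrac12\|P(w)-z\|^2,$$

$$e_0(z)=\min_{w\in K}Q(w,z),\qquad e_\mu(z)=\min_{w\in\operatorname{int}K}\{Q(w,z)+\mu\Phi(w)\}.$$

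By strong convexity and the barrier property, these minima are attained at unique points $w_0(z)$ and $w_\mu(z)$. Both $e_0$ and $e_\mu$ are convex. Each is touched from above at $z$ by the smooth function obtained by freezing the minimizer. Hence they are differentiable, with gradients $z-P(w_0)$ and $z-P(w_\mu)$. Let $\bar P$ be the linear part of $P$.

We first compare the gradients. The optimality conditions and Lemma A.2 give

$$\nabla_wQ(w_\mu,z)^T(w_\mu-w_0)=\mu\,D\Phi(w_\mu)[w_0-w_\mu]\le\mu\nu,$$

$$\nabla_wQ(w_0,z)^T(w_\mu-w_0)\ge0.$$

Subtracting yields $\|\bar P(w_\mu-w_0)\|^2\le\mu\nu$, that is,

$$|e_\mu-e_0|_1\le\sqrt{\mu\nu}. \tag{9}$$

Next we bound the third derivative of $e_\mu$. By the implicit function theorem $w_\mu$ is of class $C^2$, so $e_\mu$ is of class $C^3$. Let $\|h\|=1$, and let primes denote derivatives of $w_\mu$ in the direction $h$. With $\mathcal H=\sigma I+\bar P^T\bar P+\mu\nabla^2\Phi$, differentiation of the optimality condition gives

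$$\mathcal Hw'=\bar P^Th,\qquad\mathcal Hw''=-\mu\,D^3\Phi[w',w',\cdot\,].$$

Consequently,

$$D^3e_\mu[h,h,h]=-h^T\bar Pw''=\mu\,D^3\Phi[w',w',w'],$$

$$\mu\,D^2\Phi[w',w']\le h^T\bar Pw'-\|\bar Pw'\|^2\le\tfrac14 .$$

By self-concordance,

$$|e_\mu|_3\le\frac1{4\sqrt\mu}. \tag{10}$$

Now let $Z^i=(X_1,\dots,X_i,Y_{i+1},\dots,Y_n)$. The vectors $Z^i$ and $Z^{i-1}$ differ only in coordinate $i$. Given the other coordinates, this coordinate has the same first two moments in both vectors. Expanding $e_\mu$ to second order in that coordinate around $0$ and using (10), we get

$$|\mathbb E\,e_\mu(Z^i)-\mathbb E\,e_\mu(Z^{i-1})|\le\frac{b^3}{12\sqrt\mu}.$$

We sum over $i$ and use (9) together with $\|X-Y\|\le2b\sqrt n$. This gives

$$|\mathbb E\,e_0(X)-\mathbb E\,e_0(Y)|\le2b\sqrt{\mu\nu n}+\frac{nb^3}{12\sqrt\mu}.$$

The minimum of the right-hand side over $\mu$ is $\frac2{\sqrt6}\,b^2\nu^{1/4}n^{3/4}$. Finally, $e_0\to e$ pointwise as $\sigma\downarrow0$, and $X$ and $Y$ take finitely many values. □

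**Proof of Theorem 3 (iii):** We first approximate $F$. By Lemmas 6, 8 and 9, the function $\hat\psi$ is $C$-Lipschitz in each argument. Formula (8) can be written as

$$f(a,x)=\|x\|^2-\tfrac12\|a-x\|^2+\lambda\hat\psi(a,x).$$

For $x\in B$ the scenario $a=x$ belongs to $U$. Hence

$$0\le F(x)-\|x\|^2-\lambda\hat\psi(x,x)\le\max_{r\ge0}\{C\lambda r-\tfrac12r^2\}=O(\lambda^2). \tag{11}$$

Take a $\nu$-reformulation with error $\eta$, and add the constraint $\|P(w)\|\le1$ to $K$. Since $G(0)$ is finite, some point of $K$ has $P(w)=0$, so some interior point of $K$ satisfies the new constraint strictly. By Lemma A.1 the new set has a $(\nu+1)$-barrier. The associated function of Lemma 11 is

$$e(z)=\inf_{x\in B}\big\{G(x)+\tfrac12\|x-z\|^2\big\},$$

which is finite. We have the identity

$$\|x\|^2+\tfrac12\|x-3y\|^2=3\|y\|^2+\tfrac32\|x-y\|^2 .$$

Combining it with (11) and the Lipschitz bound on $\hat\psi$ gives

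$$\big|e(3y)-3\|y\|^2-\lambda\hat\psi(y,y)\big|\le\eta+C\lambda^2\qquad\forall y\in B. \tag{12}$$

We now choose the two random vectors. Walk from the root to depth $N$, moving from a node $u$ to $u1$ with probability $65^2/(65^2+s(u)^2)$, and to $u0$ otherwise. Let $X_1,\dots,X_N$ be the labels that are visited. Given the past, each has mean $0$ and second moment $65^2$. Let $Y_1,\dots,Y_N$ be uniform on $\{-65,65\}$, independent of each other and of $X$. Set $X_i=Y_i=0$ for $N<i\le n$. Then $X/\rho$ and $Y/\rho$ lie in $B$, and $\mathbb E\|X\|^2=\mathbb E\|Y\|^2$.

Applying (3) to the visited node of length $N-1$ gives

$$\psi(X,X)\ge\theta(N-1)-J\tau_J=\theta(N-1)-\theta N/4\ge\theta N/4 .$$

By Lemma 5, only the root fits $Y$. So $T(Y)=\{\emptyset\}$, and Lemma 8 gives $\psi(Y,Y)=0$.

Put $c_0=\theta/(4\cdot65^4)$. From (12) we obtain

$$\mathbb E\,e(3X/\rho)-\mathbb E\,e(3Y/\rho)\ge c_0\lambda-2\eta-C\lambda^2\ge c_0\lambda/2,$$

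provided that $\eta\le c_0\lambda/8$ and $c_1$ is small enough.

On the other hand, Lemma 11 applies with $b=3/\sqrt N$. Since $N>n/2$, it bounds the same difference by $18\,((\nu+1)/n)^{1/4}$. Therefore

$$2\nu\ge\nu+1\ge(c_0\lambda/36)^4\,n .$$

Since $\lambda=c_1\varepsilon J^{-4}\ge c\,\varepsilon/\ln^4n$, this proves (iii). □

## A Self-concordant barriers

The facts in this appendix are known. Lemmas A.1–A.3 are from [15].

**Lemma A.1** *The Euclidean ball has a $1$-barrier and the cone $\{(v,t)\mid\|v\|\le t\}$ has a $2$-barrier. If two sets with intersecting interiors have a $\nu_1$-barrier and a $\nu_2$-barrier, then the sum is a $(\nu_1+\nu_2)$-barrier for their intersection. If $\Phi$ is a $\nu$-barrier for $K$ and the image of an affine map $P$ meets $\operatorname{int}K$, then $\Phi\circ P$ is a $\nu$-barrier for $P^{-1}(K)$.* □

**Lemma A.2** [15, Proposition 2.3.2] *If $\Phi$ is a $\nu$-barrier for $K$, then $D\Phi(w)[\tilde w-w]\le\nu$ for all $w\in\operatorname{int}K$ and $\tilde w\in K$.* □

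**Lemma A.3** [15, Proposition 5.1.4 and Theorem 2.4.4] *If $K$ contains no line and has a $\nu$-barrier, then the closed cone generated by $K\times\{1\}$ and its dual cone both have $C\nu$-barriers.* □

**Lemma A.4** [11] *Every closed convex set in $\mathbb R^q$ that has nonempty interior and contains no line has a $q$-barrier.* □

## B Tree codes and smooth maxima

### B.1 Tree codes

Tree codes over a constant alphabet exist by [16]. We include the usual random convolution argument in order to fix the constants.

**Lemma B.1** *There is a map $h$ from the binary strings of length at most $N$ to $\mathbb F_2^6$ with the following property. If $u,u'$ have equal length and their longest common prefix has length $|u|-d$, then $h(u[i])\ne h(u'[i])$ for at least $d/2$ of the indices $i=|u|-d+1,\dots,|u|$.*

**Proof:** Choose $\gamma_0,\dots,\gamma_{N-1}$ independently and uniformly in $\mathbb F_2^6$, and put

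$$h(u)=\sum_{i=1}^{|u|}u_i\,\gamma_{|u|-i}.$$

This map is linear on strings of a given length and is unaffected by leading zeros. So it suffices that, for each string $y$ of length $d\le N$ with $y_1=1$, at most $d/2$ of the values $h(y[1]),\dots,h(y[d])$ vanish.

The value $h(y[i])$ is $\gamma_{i-1}$ plus a combination of $\gamma_0,\dots,\gamma_{i-2}$. Hence these $d$ values are independent and uniform. More than $d/2$ of them vanish with probability at most $2^d64^{-d/2}=4^{-d}$. The probability that some $y$ fails is therefore at most $\sum_{d\ge1}2^{d-1}4^{-d}=1/2$. □

### B.2 Smooth maxima

Fix an integer $L\ge5$ and a number $\tau>0$. For a nonempty finite list $y=(y_e)$, let $M_\tau(y)$ be the solution $t$ of

$$\sum_e\Big(1+\frac{y_e-t}\tau\Big)_+^L=1. \tag{13}$$

An entry is active exactly when its term in (13) is positive.

**Lemma B.2** *The function $M_\tau$ is well defined and of class $C^3$, and*

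$$\max_ey_e\le M_\tau(y)<\max_ey_e+\tau .$$

*It is nondecreasing in each entry and $1$-Lipschitz for the maximum norm. For a list with one entry it equals that entry. Deleting entries does not increase it, and lowering or deleting inactive entries does not change it.*

**Proof:** The left-hand side of (13) is of class $C^3$, and its derivative in $t$ is negative wherever its value is positive. It is at least $1$ at $t=\max_ey_e$ and vanishes at $t=\max_ey_e+\tau$. This gives existence, uniqueness and the bounds, and smoothness follows from the implicit function theorem. The statements on monotonicity, single entries and deletion are immediate from (13). Adding a constant to all entries adds that constant to $M_\tau$. Together with monotonicity, this gives the Lipschitz bound. □

**Lemma B.3** *Let $y(s)$ be a $C^3$ curve of lists with at most $2^L$ entries. Put $t(s)=M_\tau(y(s))$ and $\kappa=L/\tau$. Suppose that at $s=0$ every active entry satisfies $|y_e^{(i)}|\le A_i$ for $i=1,2,3$. Then at $s=0$*

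$$|t'|\le A_1,\qquad|t''|\le A_2+C\kappa A_1^2,\qquad|t'''|\le A_3+C\kappa A_1A_2+C\kappa^2A_1^3 .$$

**Proof:** Put $d_e=y_e-t$ and $w_e=(1+d_e/\tau)_+$. Since $\sum_ew_e^L=1$, we have $w_e\le1$. By Hölder's inequality and the bound on the number of entries,

$$1\le\sum_ew_e^{L-i}\le(2^L)^{i/L}\le8\qquad(i=1,2,3).$$

Differentiating (13) three times gives

$$\sum_ew_e^{L-1}d_e'=0,$$

$$\sum_ew_e^{L-1}d_e''+\frac{L-1}\tau\sum_ew_e^{L-2}(d_e')^2=0,$$

$$\sum_ew_e^{L-1}d_e'''+\frac{3(L-1)}\tau\sum_ew_e^{L-2}d_e'd_e''+\frac{(L-1)(L-2)}{\tau^2}\sum_ew_e^{L-3}(d_e')^3=0 .$$

Only active entries contribute. After division by $\sum_ew_e^{L-1}$, the $i$-th equation expresses $t^{(i)}$ as a convex combination of the numbers $y_e^{(i)}$ plus the remaining terms. The first equation gives $|t'|\le A_1$, and hence $|d_e'|\le2A_1$. The second gives the bound on $t''$, and hence $|d_e''|\le2A_2+C\kappa A_1^2$. The third then gives the bound on $t'''$. □
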